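# Party Games: Group Bookings and the Limits of Uniqueness in Mean Field Ticket Pricing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much competition a mean field model of ticket pricing can bear before its equilibrium ceases to be unique. Aydın, Parmaksız and Sircar (2025) consider sellers with at most $K$ tickets, linear demand, and customers who buy one ticket each. They obtain uniqueness when the competition parameter $\epsilon$ is below $2/(K-1)$, whatever the horizon $T$, and they propose an extension in which parties buy several tickets at once. We show that the worst-case uniqueness threshold of this extension has exact order $1/T$, once $K$ and $T$ exceed absolute constants. For $\epsilon\le 1/(2T+4)$ there is exactly one equilibrium, for all inventories, party sizes and discount rates. Conversely, for every $N$ there are constants $K_N$ and $B_N$ such that, for large $T$, discount rate at most $T^{-2}$ and $\epsilon\ge B_N/T$, some market with at most $K_N$ tickets per seller has at least $N$ equilibria. In all of them, every active seller has positive demand and a unique optimal price. Single travelers are rare in these markets, and we prove that this is necessary for multiplicity at fixed $K$ as $\epsilon\to0$.

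## 1 Introduction

Families, teams and tour operators buy their seats together, and they go elsewhere when a seller cannot seat the whole party. Revenue management has long allowed for this, for instance in the seat inventory model of Lee and Hersh [14]. In the classical pricing model of Gallego and van Ryzin [7], where a monopolist controls the intensity of sales through its price, each arrival takes one ticket. This paper shows that the distinction matters once sellers compete.

Our starting point is the mean field game of Aydın, Parmaksız and Sircar [1]. A continuum of firms, each with at most $K$ tickets, sell until a date $T$. Demand is linear in a firm's own price and in the market average, and a parameter $\epsilon$ measures competition. For the associated Hamilton–Jacobi–Bellman (HJB) and Kolmogorov system, they prove existence below a threshold that is exponentially small in $K$, and uniqueness for $\epsilon<2/(K-1)$. The second bound involves neither the horizon nor the discount rate. They report numerical evidence that their bounds are conservative, and they close by proposing a version of the model with group purchases.

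We determine how far the range of uniqueness extends in that version. It always contains $\epsilon\le1/(2T+4)$. For $K$ and $T$ above absolute constants, this is best possible up to a constant factor, in the worst case over party sizes, initial inventories and discount rates. In particular, for such $K$ no threshold depending on $K$ alone is valid. Our examples have any prescribed number of equilibria under arbitrarily weak competition. They use a long horizon, a small discount rate, and a party size distribution that depends on the horizon.

Earlier work on this demand function points toward uniqueness. The specification comes from the exhaustible resource games of Chan and Sircar [4]. Graber and Bensoussan [9] proved uniqueness there for small $\epsilon$. Graber and Mouzouni [10] removed the smallness condition, for reflecting boundaries, and identified a variational structure. These proofs, like that of [1], use versions of the energy identity of Lasry and Lions [13].

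For ticket pricing, Chen and Nakano [5] recently treated two other extensions proposed in [1], overselling and cancellations. They prove existence for every $\epsilon$ under a tie-breaking rule and leave global uniqueness open. They also point out that a firm which prefers not to sell has many optimal prices. Our examples do not use such ties.

Games with many equilibria are known in other settings, such as the two-state models of Hajek and Livesay [11] and Bayraktar and Zhang [2], and the oscillating solutions of Cirant [6]. There the coupling is chosen to be non-monotone. Here the demand function is that of [1], and multiplicity arises from the seats that groups leave behind. To count solutions we adapt the spiral argument of Joseph and Lundgren [12] for radial elliptic equations.

Section 2 presents the model and the main theorems. Section 3 describes the markets with many equilibria, and Section 4 concludes. The proofs are in Appendices A–C.

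## 2 Stochastic Intensity Mean Field Game with Group Bookings

### 2.1 Model Dynamics

Let $m_k(t)$ be the proportion of firms holding $k\in\{0,\dots,K\}$ tickets at time $t$, with $m(0)=M$. The proportion of active firms is $\eta=\sum_{k\ge1}m_k$. A firm with $k\ge1$ tickets posts a price $p_k(t)$ per ticket, and the average price is $\bar p=\eta^{-1}\sum_{k\ge1}m_kp_k$.

Parties willing to pay $p$ arrive with intensity $\lambda(p,\bar p,m)$. A party has size $j\in\{1,\dots,K\}$ with probability $\pi_j$. It buys $j$ tickets if they are available and leaves otherwise. We always assume $\pi_1>0$, so that every active firm can sell. Write
$$
\Pi_k=\sum_{j\le k}\pi_j,\qquad w_k=\sum_{j\le k}j\pi_j,\qquad \theta_{kj}=\frac{w_{k-j}}{w_k}\in[0,1],
$$
with $\Pi_0=w_0=0$. For a discount rate $r\ge0$, the value functions satisfy
$$
\dot V_k-rV_k+\sup_{p\ge0}\Big\{\lambda(p,\bar p,m)\sum_{j\le k}\pi_j\big[jp-(V_k-V_{k-j})\big]\Big\}=0,\qquad V_k(T)=0,\quad V_0\equiv0. \tag{2.1}
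$$
See [3] for the underlying control theory. With $\lambda_k=\lambda(p_k,\bar p,m)$ and $\lambda_0=0$, the Kolmogorov equation is
$$
\dot m_k=\sum_{j\le K-k}\pi_j\lambda_{k+j}m_{k+j}-\Pi_k\lambda_km_k,\qquad m(0)=M. \tag{2.2}
$$

Equation (2.1) is the one proposed in [1, Section 4]. The Kolmogorov equation displayed there has loss term $\lambda_km_k$. We include the factor $\Pi_k$, which is needed to conserve mass when some parties are too large to be served. The model analyzed in [1] is the case $\pi_1=1$.

### 2.2 Linear Intensity Model

We keep the intensity of [1], written in terms of the *choke price* $P$:
$$
\lambda(p,\bar p,m)=(P-p)^+,\qquad P=\frac{1+\epsilon\eta\bar p}{1+\epsilon\eta},\qquad \epsilon\ge0 .
$$
The formula for $P$ is equivalent to
$$
P=1-\epsilon\sum_{k\ge1}m_k(P-p_k). \tag{2.3}
$$
The opportunity cost per ticket is
$$
\Delta_k=\frac1{w_k}\sum_{j\le k}\pi_j(V_k-V_{k-j}),
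$$
and the quantity maximized in (2.1) is $w_k(P-p)^+(p-\Delta_k)$.

An **equilibrium** consists of bounded measurable prices $p_k\ge0$ and Lipschitz functions $V,m$ that solve (2.1)–(2.2) almost everywhere, such that (2.3) holds and $p_k(t)$ attains the supremum in (2.1) for every $k\ge1$ and $t$. It is **regular** if $\lambda_k(t)>0$ for all $k\ge1$ and $t\in[0,T]$. In that case the optimal price $p_k=(P+\Delta_k)/2$ is unique, and $\lambda_k=(P-\Delta_k)/2$.

It is convenient to describe the choke price by its discounted rate of decline $f=rP-\dot P$ and its terminal value $P_T$. Given $f\in C[0,T]$ and $P_T>0$, consider
$$
2\dot\lambda_k=-f+2r\lambda_k+\Pi_k\lambda_k^2-\sum_{j\le k}\pi_j\theta_{kj}\lambda_{k-j}^2,\qquad \lambda_k(T)=\frac{P_T}2,\qquad k\ge1. \tag{2.4}
$$
When this system has a positive solution on $[0,T]$, we compute $m$ from (2.2) and set
$$
\Gamma_k=\sum_{j\le k}\pi_j\Big(\lambda_k\lambda_{k-j}-\tfrac12\lambda_k^2-\tfrac12\theta_{kj}\lambda_{k-j}^2\Big),\qquad \Gamma_0=0, \tag{2.5}
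$$
$$
\mathcal F(f,P_T)=\left(\frac{r+\epsilon\sum_km_k\Gamma_k}{1+\epsilon\eta/2},\ \frac1{1+\epsilon\eta(T)/2}\right). \tag{2.6}
$$

### 2.3 Main Results

Both theorems rest on the following proposition, proved in Appendix A. Throughout, $\|\cdot\|$ is the supremum norm.

**Proposition 2.1.**

*(a) For $\bar P>0$ and any measurable $P:[0,T]\to[0,\bar P]$, equation (2.1) has a unique solution. It satisfies $0\le\Delta_k\le\bar P-4\bar P/(4+\bar PT)$, and every optimal price gives $\lambda_k=\frac12(P-\Delta_k)^+$.*

*(b) Every equilibrium satisfies $1-\epsilon/2\le P\le1$.*

*(c) Regular equilibria correspond one-to-one to the fixed points of $\mathcal F$.*

*(d) If $f\ge0$ and $P_T>0$, then (2.4) has a solution on $[0,T]$, and $0<\lambda_k\le P/2$. If also $P\le2$, then*
$$
w_k\lambda_k(t)^2\le K\|f\|+\frac K{T-t}. \tag{2.7}
$$

Our two main theorems follow.

**Theorem 2.2 (Uniqueness).** *Let $K\ge1$, $T>0$, $r\ge0$, and let $\pi$ (with $\pi_1>0$) and $M$ be arbitrary. There is exactly one equilibrium, and it is regular, under either of the following conditions:*

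*(i) $\epsilon\le\dfrac1{2T+4}$;*

*(ii) $\pi_1\ge\gamma>0$ and $\epsilon\le\epsilon_0(K,\gamma)$, where $\epsilon_0(K,\gamma)>0$ depends only on $K$ and $\gamma$.*

**Theorem 2.3 (Many equilibria).** *For every $N\ge2$ there are an integer $K_N$ and constants $B_N,T_N,c_N>0$ with the following property. Suppose that*
$$
K\ge K_N,\qquad T\ge T_N,\qquad 0\le r\le T^{-2},\qquad \epsilon\ge B_N/T .
$$
*Then there are a distribution $\pi$ on four party sizes, with $\pi_1>0$, and an initial distribution $M$ on $\{0,\dots,K_N\}$, for which the game has at least $N$ regular equilibria. At some common time $t$, the values of $m_{K_N}(t)/M_{K_N}$ in any two of these $N$ equilibria differ by at least $c_N$. The distribution $\pi$ depends only on $N$ and $T$, and $M_0=1-B_N/(\epsilon T)$.*

Let $\epsilon^*(K,T)$ be the supremum of all $\bar\epsilon$ such that there is at most one equilibrium for every $\epsilon\le\bar\epsilon$, $r>0$, $\pi$ and $M$. Theorem 2.2(i) and Theorem 2.3 with $N=2$ give its order.

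**Corollary 2.4.** *For $K\ge K_2$ and $T\ge T_2$,*
$$
\frac1{2T+4}\le\epsilon^*(K,T)\le\frac{B_2}T .
$$
*The same bounds hold if only regular equilibria are counted. In particular, for $K\ge K_2$ and every $\epsilon>0$, some choice of $T,r,\pi,M$ has two regular equilibria.*

Theorem 2.2 is proved in Appendix B by contraction. The bound in (i) is free of $K$ because of a maximum principle for the opportunity costs near the monopoly solution. Theorem 2.3 is proved in Appendix C. We find a scalar boundary value problem with many solutions, build a market whose map $\mathcal F$ approximates it, and transfer the solutions by the Schauder Fixed Point Theorem.

*Remark 2.5.* The energy identity of [1] pairs the choke price with the rate at which tickets are sold, which here is $\sum_km_kw_k\lambda_k$. By (2.3), the choke price responds instead to $\sum_km_k\lambda_k$. The two sums agree when $\pi_1=1$, and this is the structure that groups destroy.

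*Remark 2.6.* In Theorem 2.3, $\pi_1\to0$ as $T\to\infty$. By Theorem 2.2(ii), every family of examples with bounded $K$ and $\epsilon\to0$ must have this feature.

## 3 A Market with Many Equilibria

This section gives the construction and explains informally why it works. The approximations are proved in Appendix C.

### 3.1 Construction

We use integers $n\ge2$ and $b\ge3$, a large number $L$, a small number $\delta>0$, and weights $A_2,\dots,A_{b-1}\ge0$. All of them will depend only on $N$. Put
$$
h=\frac LT,\qquad \alpha=\frac1{\sqrt n\,L^2},\qquad K=(n+1)b+1 .
$$
The party sizes are distributed as follows.

| Size $j$ | $1$ | $2$ | $b$ | $nb$ |
|---|---|---|---|---|
| $\pi_j$ | $h^3$ | $\delta/T$ | $\alpha$ | $1-\alpha-\delta/T-h^3$ |

The initial distribution is given by
$$
\epsilon M_K=\frac{7L^2}T,\qquad \epsilon M_k=\frac{A_kL^2}T\quad(2\le k<b), \tag{3.1}
$$
with the remaining mass at $k=0$. We call the firms starting at $K$ *large*, and those starting in $\{2,\dots,b-1\}$ *small*. We measure time by $\tau=ht\in[0,L]$ and write $f(t)=h^2q(\tau)$.

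### 3.2 The Mechanism

A large firm typically serves a party of size $nb$, much later serves one of size $b$, and is then left with one seat. While it has a block of seats to sell, it posts a price close to $1$. Its last seat is almost unsaleable, so that seat has almost no opportunity cost and is offered at a price close to $1/2$. Such leftover seats pull down the average price.

An early block sale therefore lowers prices after a delay. Firms that expect falling prices sell their blocks early, and the resulting leftover seats confirm the expectation.

Let $x=\psi^2$ be the fraction of large firms that have not yet sold. Optimal pricing gives approximately $4\ddot\psi=q\psi$, while leftover seats contribute approximately $7(1-\tau/L-x)$ to $q$.

The small firms sell almost only to couples and barely react to these price changes. Those with an even inventory may sell out, which raises the choke price. Those with an odd inventory may be left with one seat, which lowers it. By choosing the weights $A_k$, we can make their contribution to $q$ approximate any continuous function. The equilibrium condition then reduces to
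$$
4\ddot\psi=(W-7\psi^2)\psi,\qquad\psi(0)=1,\qquad\psi\text{ bounded}, \tag{3.2}
$$
with a function $W$ of our choice. For $W=15/(1+\tau)^2$, one solution is $\psi=1/(1+\tau)$. Nearby trajectories spiral around it in logarithmic time, and the turns of the spiral give further solutions.

## 4 Conclusion

We have shown that the horizon-free uniqueness bound of [1] has no analogue that holds uniformly over party size distributions, once $K$ exceeds an absolute constant. For long horizons, the worst-case threshold has order $1/T$, with constants independent of $K$. At fixed $K$, a horizon-free bound returns when single travelers form a fixed share of demand.

The constants $K_N$ and $B_N$ are large, and we have not tried to compute them. Our examples need $r\le T^{-2}$ and four party sizes. We do not know whether singles and couples alone can produce several regular equilibria, or whether this can happen for $\pi_1$ close to $1$ when $K$ is allowed to grow.

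## Appendix A Proof of Proposition 2.1

In Appendices A and B, a prime denotes differentiation in the remaining time $s=T-t$.

**Part (a).** The function $H(P,\Delta)=\sup_{p\ge0}(P-p)^+(p-\Delta)$ is nonnegative, nonincreasing in $\Delta$, and Lipschitz in $\Delta$. Hence (2.1) has a unique solution, and
$$
\Delta_k'=-r\Delta_k+\Pi_kH(P,\Delta_k)-\sum_{j<k}\pi_j\theta_{kj}H(P,\Delta_{k-j}),\qquad\Delta_k|_{s=0}=0. \tag{A.1}
$$
Suppose that $\Delta_i\ge0$ for $1\le i<k$. The right side is then nonnegative whenever $\Delta_k\le0$. By induction, all $\Delta_k\ge0$.

If $\Delta_k<P$, the unique maximizer is $(P+\Delta_k)/2$. Otherwise the maximizers are the prices $p\ge P$. In both cases $\lambda_k=\frac12(P-\Delta_k)^+$ and $H=\lambda_k^2$. Finally, $\Delta_k'\le\frac14((\bar P-\Delta_k)^+)^2$ gives the upper bound.

**Part (b).** Apply (a) with $\bar P=\sup P$. At times when $P$ is close enough to $\bar P$, all intensities are positive, so (2.3) gives $P\le1$. Thus $\bar P\le1$. Then $P-p_k\le\lambda_k\le1/2$, and (2.3) gives $P\ge1-\epsilon/2$.

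**Part (c).** Let $\lambda$ be a positive solution of (2.4). Define $V$ by $\dot V_k=rV_k-w_k\lambda_k^2$ and $V_k(T)=0$. The functions $\Delta_k$ and $P-2\lambda_k$ vanish at $T$, and both solve
$$
y'=-ry+\Pi_k\lambda_k^2-\sum_j\pi_j\theta_{kj}\lambda_{k-j}^2 . \tag{A.2}
$$
They are therefore equal. If $\Delta_k\le0\le\Delta_{k-j}$, then $\lambda_k\ge\lambda_{k-j}>0$, so the induction in (a) again gives $\Delta_k\ge0$. Hence $V$ solves (2.1), with maximizer $p_k=P-\lambda_k>0$.

It remains to express (2.3), which says that $e:=P-1+\epsilon\sum_km_k\lambda_k$ vanishes. By (2.2) and (2.4),
$$
\dot e=re+r+\epsilon\sum_km_k\Gamma_k-\Big(1+\frac{\epsilon\eta}2\Big)f,\qquad e(T)=\Big(1+\frac{\epsilon\eta(T)}2\Big)P_T-1. \tag{A.3}
$$
So $e\equiv0$ exactly when $(f,P_T)$ is a fixed point of $\mathcal F$.

Conversely, a regular equilibrium has $P=(1+\frac\epsilon2\sum_{k\ge1}m_k\Delta_k)/(1+\epsilon\eta/2)$. It solves a smooth differential system, and (A.1) gives (2.4) with $f=rP-\dot P$.

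**Part (d).** Since $f\ge0$, we have $2\lambda_k'\ge-2r\lambda_k-\lambda_k^2$, so $\lambda_k$ stays positive. As in (c), $P-2\lambda_k\ge0$, which also gives existence on $[0,T]$.

Put $U_k=w_k\lambda_k^2$. By (2.4),
$$
\dot U_k+\lambda_k\sum_{j\le k}\pi_j(U_{k-j}-U_k)=w_k\lambda_k(2r\lambda_k-f)\ge-w_k\lambda_k\|f\| .
$$
Let $X$ be the inventory of a firm with $X_t=k$. Its expected number of tickets sold is $\mathbb E\int_t^Tw_{X_u}\lambda_{X_u}\,du\le K$. Dynkin's formula therefore gives $\mathbb E\,U_{X_u}(u)\ge U_k(t)-K\|f\|$ for $u\ge t$. On the other hand, $\lambda\le1$ gives $\int_t^T\mathbb E\,U_{X_u}(u)\,du\le K$. Together these prove (2.7). ∎

## Appendix B Proof of Theorem 2.2

Let $m,\tilde m$ solve (2.2) with intensities $\lambda,\tilde\lambda$. Coupling the two inventory processes until their first disagreement gives
$$
\frac12\sum_k|m_k(t)-\tilde m_k(t)|\le\int_0^T\sum_km_k\Pi_k|\lambda_k-\tilde\lambda_k|\,du. \tag{B.1}
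$$
We write $\bar\lambda=(\lambda+\tilde\lambda)/2$.

### B.1 The case $\epsilon\le1/(2T+4)$

Let $\mathcal P$ be the complete metric space of measurable functions $P:[0,T]\to[1-\epsilon/2,1]$, with the supremum norm. By Proposition 2.1(a), each $P\in\mathcal P$ satisfies
$$
P-\Delta_k\ge\frac4{4+T}-\frac\epsilon2>0 .
$$
By Proposition 2.1(b), all equilibria are therefore regular. They are exactly the fixed points of the map $\Phi(P)=1-\epsilon\sum_km_k\lambda_k$, which sends $\mathcal P$ into itself.

#### B.1.1 An inequality for the monopolist

Define
$$
D_k(\lambda)=\Pi_k\lambda_k-\sum_j\pi_j\theta_{kj}\lambda_{k-j},
$$
and let $\lambda^{(0)}$ be the intensities for $P\equiv1$. We claim that $D_k(\lambda^{(0)})\ge0$.

Differentiating (A.1) for $P\equiv1$ gives
$$
\Delta_k''=-(r+\Pi_k\lambda_k^{(0)})\Delta_k'+\sum_{j<k}\pi_j\theta_{kj}\lambda^{(0)}_{k-j}\Delta_{k-j}',\qquad\Delta_k'|_{s=0}=\tfrac14\sum_{j\le k}\pi_j(1-\theta_{kj})\ge0 .
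$$
By induction on $k$, $\Delta_k'\ge0$. Then (A.1) shows that $\sum_j\pi_j\theta_{kj}(\lambda^{(0)}_{k-j})^2\le\Pi_k(\lambda_k^{(0)})^2$. The claim follows from the Cauchy–Schwarz inequality, since $\sum_j\pi_j\theta_{kj}\le\Pi_k$.

As $D_k$ is linear, its negative part satisfies
$$
D_k(\lambda)^-\le2\max_i|\lambda_i-\lambda_i^{(0)}| . \tag{B.2}
$$

#### B.1.2 Stability of the intensities

Let $P,\tilde P\in\mathcal P$ with $\|P-\tilde P\|\le d$, and put $y_k=\Delta_k-\tilde\Delta_k$. By (A.1),
$$
y_k'=-ry_k+D_k(\bar\lambda)(P-\tilde P)-\Pi_k\bar\lambda_ky_k+\sum_{j<k}\pi_j\theta_{kj}\bar\lambda_{k-j}y_{k-j}.
$$
Let $Y=\max(d,\max_k|y_k|)$ and $Z=(Y+d)/2$, so that $|\lambda_k-\tilde\lambda_k|\le Z$. At almost every time at which $Y=|y_k|>d$,
$$
Y'\le|D_k(\bar\lambda)|\,d-D_k(\bar\lambda)Y\le D_k(\bar\lambda)^-(Y+d).
$$
Thus $Z'\le Z\max_kD_k(\bar\lambda)^-$ almost everywhere, and $Z|_{s=0}=d$.

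First take $\tilde P\equiv1$ and $d=\epsilon/2$. Then (B.2) gives $Z'\le Z^2$. Since $\epsilon T\le1/2$, we obtain $|\lambda_k-\lambda_k^{(0)}|\le2\epsilon/3$ for every $P\in\mathcal P$.

For a general pair, (B.2) now gives $D_k(\bar\lambda)^-\le4\epsilon/3$. Hence
$$
|\lambda_k-\tilde\lambda_k|\le e^{2/3}d\le2d .
$$

#### B.1.3 Contraction

By (B.1), the total variation distance between $m(t)$ and $\tilde m(t)$ is at most $2Td$. The intensities lie in $[0,1/2]$, so
$$
\|\Phi(P)-\Phi(\tilde P)\|\le\epsilon(2+T)d\le d/2 .
$$
Banach's fixed point theorem proves (i).

### B.2 The case $\pi_1\ge\gamma$

Here $C$ denotes constants depending only on $K$ and $\gamma$. Let $\xi>0$ solve $2\xi'=r-2r\xi-\gamma\xi^2$ with $\xi|_{s=0}=1/2$, and put $\omega=r+\gamma^2\xi^2$. We work in the complete metric space
$$
\mathcal S=\big\{(f,P_T):\ |f-r|\le\omega/8,\ \tfrac34\le P_T\le1\big\},\qquad d=\|(f-\tilde f)/\omega\|+|P_T-\tilde P_T| .
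$$

#### B.2.1 Bounding the intensities

On $\mathcal S$ we claim that
$$
\tfrac34\gamma\xi\le\Pi_k\lambda_k\le\lambda_k\le C\xi. \tag{B.3}
$$
For $y=\Pi_k\lambda_k$ and $z=\frac34\gamma\xi$, we have $y\ge z$ at $s=0$, and
$$
2y'+2ry+y^2\ge\Pi_kf\ge\tfrac78\gamma r-\tfrac18\gamma^2\xi^2\ge\tfrac34\gamma r-\tfrac3{16}\gamma^2\xi^2=2z'+2rz+z^2 .
$$
Comparison gives the lower bound.

For the upper bound, suppose that $\lambda_i\le C\xi$ for $i<k$. Then $2\lambda_k'+2r\lambda_k+\gamma\lambda_k^2\le2r+(1+C^2)\xi^2$. The same expression evaluated at $A\xi$ equals $Ar+\gamma(A^2-A)\xi^2$. So $A\xi$ is a supersolution for large $A$, and induction proves (B.3).

#### B.2.2 Contraction

The first component of $\mathcal F$ satisfies
$$
\mathcal F_1-r=\epsilon\,\frac{\sum_km_k\Gamma_k-r\eta/2}{1+\epsilon\eta/2}. \tag{B.4}
$$
By (B.3), this is at most $C\epsilon\omega$ in absolute value. Thus $\mathcal F$ maps $\mathcal S$ into itself for small $\epsilon$.

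For two points at distance $d$, the difference $y_k=\lambda_k-\tilde\lambda_k$ satisfies
$$
2y_k'+2(r+\Pi_k\bar\lambda_k)y_k=f-\tilde f+2\sum_j\pi_j\theta_{kj}\bar\lambda_{k-j}y_{k-j}.
$$
By (B.3), $2\xi'+2(r+\Pi_k\bar\lambda_k)\xi\ge r+\gamma\xi^2/2\ge\omega/2$. Comparison with multiples of $d\xi$, and induction on $k$, give $|y_k|\le Cd\xi\le Cd\lambda_k$.

A firm makes at most $K$ sales, so (B.1) gives $\sum_k|m_k-\tilde m_k|\le Cd$. By (B.4) and (2.6), $\mathcal F$ has Lipschitz constant at most $C\epsilon$. For small $\epsilon$ it has exactly one fixed point in $\mathcal S$.

#### B.2.3 Every equilibrium lies in $\mathcal S$

Given an equilibrium, let $\underline P(t)$ be the unique root of $x+\frac\epsilon2\sum_{k\ge1}m_k(x-\Delta_k)^+=1$. This function is continuous. By (2.3), $P\ge\underline P$, with equality when all intensities are positive. The set of times at which all intensities are positive is therefore the relatively open set $\{\underline P>\max_k\Delta_k\}$. It contains $T$.

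On the component containing $T$, equation (2.4) holds, and (A.3) shows that $f-r$ equals the right side of (B.4). Also $P(T)\ge3/4$ if $\epsilon\le1/2$, and $|f-r|\le C\epsilon\omega$ at $T$.

The proof of (B.3) on $[t,T]$ uses the bound $|f-r|\le\omega/8$ only on $[t,T]$. In return it gives $|f-r|\le C\epsilon\omega\le\omega/16$ there. By continuity, this bound and (B.3) hold on the whole component.

Then $\underline P-\Delta_k=2\lambda_k\ge\gamma\xi$ on the component, so it is closed and equals $[0,T]$. The equilibrium is regular and lies in $\mathcal S$. This proves (ii). ∎

## Appendix C Proof of Theorem 2.3

We use the Schauder Fixed Point Theorem in the form of [8, Corollary 11.2]: a continuous map of a nonempty closed convex subset of a Banach space into itself, with precompact image, has a fixed point.

### C.1 The reduced problem

Let $q$ be bounded and continuous on $[0,\infty)$, with $\inf q>0$. Let $\psi_q$ be the unique bounded solution of $4\ddot\psi=q\psi$ with $\psi(0)=1$, where dots now denote derivatives in $\tau$. It is positive and depends continuously on $q$. Put $x_q=\psi_q^2$ and $\nu_q=-\dot x_q/x_q$. Then
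$$
2\dot\nu_q=\nu_q^2-q,\qquad\sqrt{\inf q}\le\nu_q\le\sqrt{\sup q}. \tag{C.1}
$$
For $R>0$, define
$$
W(\tau)=\frac{15}{(1+\min(\tau,R))^2},\qquad q_-=\frac1{2(1+R)^2},\qquad\mathcal Q=\{q\in C[0,\infty):q_-\le q\le16\}.
$$

**Lemma C.1.** *For every $N$ there are $R,\rho,\kappa>0$ with the following property. Let $L\ge R$, let $I$ be a compact interval, and let $(F,G):\mathcal Q\times I\to C[0,L]\times I$ be continuous with precompact image. Suppose that*
$$
|F(q,P_T)-(W-7x_q)|\le\rho\quad\text{on }[0,L],\qquad\text{for all }(q,P_T)\in\mathcal Q\times I. \tag{C.2}
$$
*Then there are $N$ pairs $(q,P_T)$ with $q=F(q,P_T)$ on $[0,L]$ and $P_T=G(q,P_T)$, whose values $x_q(R)$ differ pairwise by at least $\kappa$.*

*Proof.* **Step 1: a shooting family.** For $a\in[0,1/4]$ and a small bounded continuous function $e$, consider
$$
4\ddot\psi=(W+e-7\psi^2)\psi,\qquad\psi(R)=\frac a{1+R}. \tag{C.3}
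$$
On $[R,\infty)$, put $v(y)=(1+R)\psi(R+(1+R)y)$. The problem becomes
$$
15v-4v_{yy}=(7v^2-\hat e)v,\qquad v(0)=a,
$$
where $\|\hat e\|\le(1+R)^2\|e\|$. The inverse of $15-4\partial_y^2$ on bounded functions, with zero boundary value, has norm at most $1/15$. For $\|\hat e\|\le1$, the resulting integral equation is a contraction on $\{\|v\|\le1/2\}$, because
$$
\tfrac14+\tfrac1{15}\big(\tfrac78+\tfrac12\big)<\tfrac12,\qquad\tfrac1{15}\big(\tfrac{21}4+1\big)<1 .
$$
This gives a solution $\psi_{a,e}$ which, together with its derivative, depends continuously on $(a,e)$. We continue it to the left of $R$ by (C.3). For $e=0$, uniqueness shows that $v_y=-\frac v2\sqrt{15-\frac72v^2}$.

**Step 2: the spiral.** Let $e=0$. On $[0,R]$, set $u=(1+\tau)\psi$ and $z=\log\frac{1+R}{1+\tau}$. Then
$$
u_{zz}+3u_z=\tfrac74(u-u^3),\qquad u(0)=a,\qquad u_z(0)=a\Big(\tfrac12\sqrt{15-\tfrac72a^2}-1\Big). \tag{C.4}
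$$
This initial value problem does not involve $R$, and we consider it for all $z\ge0$.

The energy $\frac12u_z^2-\frac78u^2+\frac7{16}u^4$ has derivative $-3u_z^2$. For $a>0$ it starts negative, since $0<u_z(0)<a\le1/4$. Therefore $0<u<\sqrt2$ for all $z$, and $(u,u_z)\to(1,0)$ by LaSalle's invariance principle.

No trajectory of (C.4) reaches the rest point $(1,0)$ in finite time. Let $\vartheta(z,a)$ be the continuous polar angle of $(u-1,u_z)$, with $\vartheta(z,0)=\pi$. (In this step only, $\pi$ is the number.) It satisfies
$$
\vartheta_z=-\Big(\sin^2\vartheta+3\sin\vartheta\cos\vartheta+\tfrac74u(1+u)\cos^2\vartheta\Big).
$$
At $u=1$ the quadratic form in parentheses is positive definite, since $9<14$. Hence $\vartheta(z,1/4)\to-\infty$.

Choose $R$ so that $\vartheta(\log(1+R),1/4)<-2N\pi$. There are then $0<a_0<\dots<a_{2N-1}<1/4$ with $\vartheta(\log(1+R),a_i)=-i\pi$. Since $\psi(0)=u(\log(1+R))$,
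$$
(-1)^i\big(\psi_{a_i,0}(0)-1\big)>0. \tag{C.5}
$$

Put $q_{a,e}=W+e-7\psi_{a,e}^2$. The bounds $u^2<2$ and $|v|\le1/2$ give $2q_-\le q_{a,0}\le15$. By continuous dependence and compactness of $[0,1/4]$, we can choose $\rho>0$ such that, whenever $\|e\|\le\rho$, every $\psi_{a,e}$ exists on $[0,\infty)$, every $q_{a,e}$ lies in $\mathcal Q$, and the signs in (C.5) persist.

**Step 3: applying the Schauder Fixed Point Theorem.** Fix $0\le i<N$ and let $J=[a_{2i},a_{2i+1}]$. Let $\mathcal B$ be the closed ball of radius $\rho$ in $C[0,L]$, whose elements we extend as constants beyond $L$. On $J\times\mathcal B\times I$, consider
$$
(a,e,P_T)\mapsto\Big(\operatorname{proj}_J\big(a+\psi_{a,e}(0)-1\big),\ F(q,P_T)-W+7x_q,\ G(q,P_T)\Big),\qquad q=q_{a,e}.
$$
By (C.2), this is a continuous self-map. Its image is precompact, because the functions $x_q$ are uniformly Lipschitz. So it has a fixed point.

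By the signs in (C.5), the fixed point has $a$ in the interior of $J$, and therefore $\psi_{a,e}(0)=1$. Then $\psi_{a,e}=\psi_q$, and $q=W+e-7x_q=F(q,P_T)$ on $[0,L]$. Finally, $x_q(R)=a^2/(1+R)^2$. The $N$ compact intervals $J$ are disjoint, which gives $\kappa$. ∎

### C.2 Setup for the market

Fix $R,\rho,\kappa$ from Lemma C.1, and take the market of Section 3.1. Let $q\in\mathcal Q$, $f(t)=h^2q(ht)$, $0\le r\le T^{-2}$, and $P_T\in I:=[1-T^{-1/2},1]$.

We track constants as follows.

- $C$ and $c>0$ depend only on $R$, as do the constants in $O(\cdot)$ in Section C.4.
- $C_n$ may also depend on $n$.
- $C'$ may depend on $R,n,L,b$, but not on $\delta$ or $T$.
- $o(1)$ tends to zero as $T\to\infty$ with $n,L,b,\delta$ and the $A_k$ fixed, uniformly in $\tau,q,r,P_T$.

We always take $T$ large. Since $P\le1+16Lh$, Proposition 2.1(d) applies. In particular $0<\lambda_k\le\frac12+o(1)\le1$.

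Let $\mathbb E_k\Gamma$ denote the expectation of $\Gamma_{X_t}(t)$ at $t=\tau/h$, for a firm with $X_0=k$. By (3.1), the map (2.6) in the variables $(q,P_T)$ is
$$
F=\frac{r/h^2+7\,T\,\mathbb E_K\Gamma+\sum_{k=2}^{b-1}A_k\,T\,\mathbb E_k\Gamma}{1+\epsilon\eta/2},\qquad G=\frac1{1+\epsilon\eta(T)/2}. \tag{C.6}
$$
The next two lemmas evaluate the expectations.

### C.3 The small firms

**Lemma C.2.** *Let $0<\delta\le1$. Then $\lambda_1=\frac12+o(1)$. Moreover, for $2\le k<b$ and $d=\lfloor k/2\rfloor$,*
$$
\left|T\,\mathbb E_k\Gamma-(-1)^{k+1}\frac{\delta^d(\tau/L)^{d-1}}{2^{d+2}(d-1)!}\right|\le C'\delta^{d+1}+o(1).
$$

*Proof.* Use the time $\hat t=t/T=\tau/L$ in (2.4), for $k<b$. The quantities $Tf$, $Tr$ and $T\pi_1$ are $o(1)$, and $T\pi_2=\delta$. Also $\theta_{k2}=1$ for $k\ge4$, while $\theta_{32}=o(1)$ and $\theta_{22}=0$.

By Gronwall's inequality, $\lambda_1\to1/2$, and both $\lambda_{2i}$ and $\lambda_{2i+1}$ converge uniformly to $\Lambda_i$ for $i\ge1$, where
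$$
2\frac{d\Lambda_i}{d\hat t}=\delta(\Lambda_i^2-\Lambda_{i-1}^2),\qquad\Lambda_i(1)=\tfrac12,\qquad\Lambda_0=0 .
$$
The parity of the inventory is preserved with probability $1-o(1)$. The law of $\lfloor X/2\rfloor$ converges to that of the death process with rates $\delta\Lambda_i$. By (2.5),
$$
T\Gamma_1\to0,\qquad T\Gamma_2\to-\tfrac\delta2\Lambda_1^2,\qquad T\Gamma_3\to\tfrac\delta2(\Lambda_1-\Lambda_1^2),
$$
and for $i\ge2$, both $T\Gamma_{2i}$ and $T\Gamma_{2i+1}$ tend to $-\frac\delta2(\Lambda_i-\Lambda_{i-1})^2$.

We have $0\le\Lambda_i\le1/2$, so $d\Lambda_i/d\hat t\le\frac\delta2(\frac12-\Lambda_{i-1})$. By induction, $0\le\frac12-\Lambda_i\le\delta^i$.

Started from $d$, the death process is at level $i$ with probability $O(\delta^{d-i})$. A level $i\ge2$ therefore contributes $O(\delta^{1+(d-i)+2(i-1)})$, which is $O(\delta^{d+1})$.

Level $1$ has probability $(\delta\hat t/2)^{d-1}/(d-1)!+O(\delta^d)$. The limit of $T\Gamma$ there is $-\delta/8+O(\delta^2)$ for even $k$, and $\delta/8+O(\delta^2)$ for odd $k$. Multiplying proves the lemma. ∎

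### C.4 The large firms

Let $x(\tau)=m_K(\tau/h)/M_K$.

**Lemma C.3.** *Let $L$ be sufficiently large in terms of $R,n$, and let $\delta$ be sufficiently small in terms of $R,n,L,b$. Then on $[0,L]$,*
$$
|x-x_q|+\Big|T\,\mathbb E_K\Gamma-\Big(1-\frac\tau L-x_q\Big)\Big|\le\frac C{\sqrt n}+\frac{C_n}L+C'\delta+o(1).
$$

*Proof.* Call $k=ib+1$, for $1\le i\le n+1$, the *block states*. Let $\nu_i=\Pi_k\lambda_k/h$ be the rate of sales from such a state in the time $\tau$. For $i<n$ we have $\alpha\le\Pi_k\le2\alpha$ and $w_k\le2b\alpha$. For $i\ge n$ we have $\Pi_k=1$ and $w_k\ge nb/2$.

With $\sigma=L-\tau$, equation (2.4) becomes
$$
2\frac{d\nu_i}{d\sigma}=\Pi_k(\hat q_i+S_i)-\nu_i^2,\qquad\hat q_i=q-\frac{2r\lambda_k}{h^2},\qquad S_i=\sum_{j\le k}\frac{\pi_jw_{k-j}\lambda_{k-j}^2}{h^2w_k}. \tag{C.7}
$$
Here $0\le q-\hat q_i\le2/L^2\le q_-/2$.

**Step 1: upper bounds on the rates.** By (2.7), the terms of $S_i$ with $j\le2$ total at most $C'\delta/\sigma$. A term with $k-j=1$ is at most $C'h$, because $w_1=h^3$. For small $\delta$ and large $T$, all these terms together are at most $1/\sigma$. Hence
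$$
S_1\le\frac1\sigma,\qquad S_i\le\frac{\nu_{i-1}^2}\alpha+\frac1\sigma\quad(1<i<n),
$$
$$
S_n\le\frac{4\nu_{n-1}^2}n+\frac1\sigma,\qquad S_{n+1}\le\alpha\nu_n^2+\frac{4\nu_1^2}{n\alpha}+\frac1\sigma .
$$

We compare (C.7) with functions that blow up at $\sigma=0$. For $\nu=A/\sigma+B$,
$$
2\frac{d\nu}{d\sigma}+\nu^2=\frac{A^2-2A}{\sigma^2}+\frac{2AB}\sigma+B^2 .
$$
The source $\Pi_k(\hat q_i+S_i)$ is at most $C\alpha L/\sigma$ for $i=1$. Inductively, using $\alpha L^2\le1$, it is at most $C_n/\sigma^2$ for $1<i<n$, and at most $C+C_n/\sigma^2$ for $i=n$. Therefore
$$
\nu_1\le\frac2\sigma+\frac C{\sqrt n\,L},\qquad\nu_i\le\frac{C_n}\sigma\quad(i<n),\qquad\nu_n\le C_n\Big(1+\frac1\sigma\Big). \tag{C.8}
$$
Since $1/(n\alpha)=L^2/\sqrt n$, for $L$ large in terms of $n$ it follows that
$$
S_{n+1}\le\frac{CL^2}{\sqrt n\,\sigma^2},\qquad\nu_{n+1}\le\frac{CL}\sigma. \tag{C.9}
$$

**Step 2: lower bounds on the rates.** Put $\varsigma=\sigma+8h/\alpha$. At $\sigma=0$ we have $\nu_i\ge\alpha/(4h)$. Comparison in (C.7) gives
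$$
\nu_i\ge\frac2\varsigma\quad\text{for all }i,\qquad\nu_{n+1}\ge\sqrt{q_-/2}. \tag{C.10}
$$

Call a large firm *intact* as long as it has served no party of size $1$ or $2$. Give an intact firm in block state $i$ the weight $4^i$, and give all other firms weight $0$. Each sale divides the weight by at least $4$, so its expectation decays at rate at least $\frac34\cdot\frac2\varsigma$. Thus a firm that is intact and in a block state at time $\tau'$ is still intact and in a block state at $\tau\ge\tau'$ with probability at most
$$
4^n(\varsigma/\varsigma')^{3/2}. \tag{C.11}
$$
Here and below, $\sigma'$ and $\varsigma'$ denote the values of $\sigma$ and $\varsigma$ at $\tau'$.

**Step 3: comparing $x$ with $x_q$.** We have $\dot x=-\nu_{n+1}x$. By (C.1) and (C.7), the difference $y=\nu_{n+1}-\nu_q$ satisfies
$$
2\frac{dy}{d\sigma}=(\hat q_{n+1}-q+S_{n+1})-(\nu_{n+1}+\nu_q)y .
$$
For $\tau\le L/2$, the first bracket is $O(n^{-1/2})$ by (C.9), and $|y|\le C$ at $\tau=L/2$. Consequently
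$$
|y(\tau)|\le Cn^{-1/2}+Ce^{-c(L/2-\tau)}\qquad(\tau\le L/2).
$$
Both $x$ and $x_q$ are at most $e^{-c\tau}$. For $\tau\le L/4$ we use $|x-x_q|\le e^{-c\tau}\int_0^\tau|y|$, and for $\tau\ge L/4$ both functions are exponentially small in $L$. This gives
$$
|x-x_q|\le\frac C{\sqrt n}+\frac CL\quad\text{on }[0,L]. \tag{C.12}
$$

**Step 4: only the leftover seats matter.** Let $\mu_i(\tau)$ be the probability that a large firm is intact and in block state $i$. The rate at which intact firms enter state $1$ is
$$
\phi=\frac\alpha{\Pi_{b+1}}\nu_1\mu_1+\pi_{nb}\,\nu_n\mu_n .
$$
By (C.8), (C.9) and $\lambda_k\le1$, every block state has $\lambda_k\le C'h/\varsigma$. By (C.11), $\sum_i\mu_i\le C'\varsigma^{3/2}$. In particular,
$$
\phi\le C'\varsigma^{1/2}. \tag{C.13}
$$

We now bound the contributions of (2.5) to $T\,\mathbb E_K\Gamma$, using $Th=L$.

- A sale from a block state is to a party of size at most $2$ with probability at most $(\pi_1+\pi_2)/\alpha$. An intact firm visits at most $n+1$ block states. Firms that cease to be intact in a block state thus have probability at most $C'\delta h$, and contribute at most $C'\delta$ in absolute value.
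- Firms in state $1$ contribute $O(T\pi_1)=o(1)$, and those in state $0$ contribute nothing.
- For intact firms in block states, the terms with $j\le2$ contribute $O(\delta)+o(1)$.
- Their terms that are products of two block state intensities contribute at most $C'Th^2\varsigma^{-2}\varsigma^{3/2}\le C'\sqrt h$.
- Their terms containing $\theta_{kj}\lambda_1^2$, where $k-j=1$, contribute at most $C'Th^3$.

The remaining terms are $\pi_j\lambda_k\lambda_1$ with $k-j=1$. They contribute exactly $L\lambda_1\phi$. Since $\lambda_1=\frac12+o(1)$,
$$
\Big|T\,\mathbb E_K\Gamma-\frac L2\phi\Big|\le C'\delta+o(1). \tag{C.14}
$$

**Step 5: evaluating $\phi$.** If $\sigma\le\sqrt h$, then $\phi$, $x$ and $1-\tau/L$ are all $o(1)$, by (C.13) and (C.11). In this range the lemma follows from (C.12) and (C.14).

Suppose now that $\sigma\ge\sqrt h$. Then $\varsigma'=\sigma'(1+o(1))$ for all $\tau'\le\tau$. The time of the first sale has density $g=\nu_{n+1}x$. By (C.10), $\nu_{n+1}\ge c+\frac3{2\varsigma}$. With (C.9), this gives $g(\tau')\le Ce^{-c\tau'}(\sigma'/L)^{1/2}$. Splitting the integral at $L/2$, we obtain
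$$
\int_0^\tau g(\tau')\frac{1+\tau'}{\sigma'}\,d\tau'\le\frac CL. \tag{C.15}
$$

The first party has size $b$ with probability $\alpha$. By (C.8), (C.11) and (C.15), such firms contribute to $\frac L2\phi$ at most
$$
C_nL\alpha\Big(1+\frac1\sigma\Big)\int_0^\tau g(\tau')\Big(\frac\sigma{\sigma'}\Big)^{3/2}d\tau'\le C_nL\alpha\int_0^\tau g(\tau')\Big(1+\frac1{\sigma'}\Big)d\tau'\le\frac{C_n}L .
$$

The first party has size $nb$ with probability $\pi_{nb}$, and the firm then moves to state $b+1$. Such firms contribute
$$
\frac L2\,\frac{\pi_{nb}\,\alpha}{\Pi_{b+1}}\int_0^\tau g(\tau')\,\nu_1(\tau)\exp\Big(-\int_{\tau'}^\tau\nu_1\Big)d\tau' .
$$
By (C.8) and (C.10), $\nu_1(\tau)$ equals $2/\sigma$ and the exponential equals $(\sigma/\sigma')^2$, each up to a factor $1+O(n^{-1/2})+o(1)$. The ratio $\pi_{nb}\alpha/\Pi_{b+1}$ is also such a factor. The contribution is therefore
$$
\big(1+O(n^{-1/2})+o(1)\big)\int_0^\tau g(\tau')\frac{L\sigma}{\sigma'^2}\,d\tau' .
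$$
Since $0\le L\sigma/\sigma'^2-\sigma/L\le2\tau'/\sigma'$, estimate (C.15) shows that the integral equals
$$
\frac\sigma L(1-x)+O(1/L)=1-\frac\tau L-x+O(1/L),
$$
where we used $\tau x\le C$. Combining this with (C.12) and (C.14) proves the lemma. ∎

### C.5 Choosing the parameters

Let $\zeta=\min(\rho/60,\kappa/9)$. We make the choices in the following order.

1. Choose $n$, and then $L\ge R$, so that Lemma C.3 applies with $C/\sqrt n+C_n/L\le\zeta$, and $L^{-2}\le\rho/8$.

2. By the Weierstrass theorem, choose a polynomial $\sum_{d=1}^D\beta_d(\tau/L)^{d-1}$ within $\rho/8$ of $W(\tau)-7(1-\tau/L)$ on $[0,L]$. Put $b=2D+2$ and $K_N=(n+1)b+1$.

3. For $1\le d\le D$, use the positive and negative parts of $\beta_d$ to set
$$
A_{2d+1}=\frac{2^{d+2}(d-1)!}{\delta^d}\,\beta_d^+,\qquad A_{2d}=\frac{2^{d+2}(d-1)!}{\delta^d}\,\beta_d^- .
$$
By Lemma C.2, $\sum_kA_kT\,\mathbb E_k\Gamma$ differs from the polynomial by at most a fixed multiple of $\delta$, plus $o(1)$. Choose $\delta$ so that this multiple of $\delta$ is at most $\rho/8$, and Lemma C.3 applies with $C'\delta\le\zeta$.

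4. Put $B_N=L^2(7+\sum_kA_k)$. For $\epsilon\ge B_N/T$, formula (3.1) defines a probability distribution with $M_0=1-B_N/(\epsilon T)$.

We have $\epsilon\eta\le B_N/T$ and $r/h^2\le L^{-2}$. By (C.6),
$$
|F-(W-7x_q)|\le\tfrac38\rho+14\zeta+o(1).
$$
So there is $T_N$ such that, for $T\ge T_N$, condition (C.2) holds, $G$ takes values in $I$, and $|x-x_q|\le3\zeta$. The number $T_N$ does not depend on $\epsilon$, which enters (C.6) only through the products $\epsilon M_k$ with $k\ge1$.

For fixed $T$, the map $(F,G)$ is continuous, by continuous dependence in (2.4) and (2.2). Its image is precompact by the Arzelà–Ascoli theorem, since $\lambda$ and $m$ are uniformly Lipschitz. Lemma C.1 now gives $N$ fixed points of $\mathcal F$, which are regular equilibria by Proposition 2.1(c).

At $t=R/h$, their values of $m_{K_N}/M_{K_N}=x(R)$ differ pairwise by at least $\kappa-6\zeta\ge\kappa/3=:c_N$.

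Finally, if $K>K_N$, we give the additional states zero mass. They are never visited and do not affect the lower states, and their intensities are positive by Proposition 2.1(d). This completes the proof. ∎
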